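\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\tq{\tilde q}
\def\Par{\mathcal P}
\def\Ro{\mathcal R}
\def\qed{\hfill$\Box$}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Non-Hierarchical Overlap Structures Improve on the Parisi Bound\\
at Finite Volume in the SK Glass Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Aizenman, Sims and Starr bounded the pressure of the SK model of $M$ spins from
above by a functional of a random overlap structure. They asked whether
structures outside Parisi's hierarchical family give lower values. The Parisi
formula excludes this in the limit $M\to\infty$. We show that at finite $M$ they
do, throughout the phase of broken replica symmetry, with or without an external
field. Structures with nonnegative ultrametric overlaps, whatever their weights,
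never go below Parisi's value by more than $3\beta^2/2M$. In the glass phase,
unrestricted structures go below it for every $M$, and by at least $cM^{-6/7}$
for infinitely many $M$. In zero field with $\beta\le1$ no structure improves on
it. At zero temperature the variational bound is exact for every $M$. The same
holds at all temperatures if the reservoir is allowed to be colder than the
spins.
\end{abstract}

\maketitle

\noindent{\em Introduction \qquad}
Parisi's solution~\cite{P} of the Sherrington--Kirkpatrick (SK) model~\cite{SK}
rests on the assumption that the equilibrium states are arranged on a tree.
Guerra~\cite{Gue} proved that the resulting value is an upper bound on the
pressure $P_M$ of the system of $M$ spins, for each $M$.

Aizenman, Sims and Starr~\cite{ASS} showed that the bound has no need of a tree.
They attached the $M$ spins to an arbitrary reservoir, described by a random
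overlap structure (ROSt), and obtained from each such structure an upper bound
$G_M$. Ruelle's cascades~\cite{Ru} reproduce Guerra's bounds. The infimum of
$G_M$ therefore lies between $P_M$ and Parisi's value, and the authors asked
whether some non-hierarchical organization would push it below the latter.

In the infinite-volume limit the matter is settled in favor of the hierarchy.
Talagrand proved the Parisi formula~\cite{Tal}. Panchenko derived ultrametricity
from the Ghirlanda--Guerra identities~\cite{Pan}, and Aronow and Lopatto recently
established it for the unperturbed model~\cite{AL1}. The structures which are
invariant under the cavity dynamics were studied in~\cite{AA,ACh}.

The bound of~\cite{ASS} is, however, a statement about each finite $M$. There the
room available below Parisi's value is the finite-size correction of the model,
for which bounds in zero field were obtained in~\cite{AL2}. We know of no earlier
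result on how much of that room the variational principle uses, or on which
structures use it.

We find that at finite $M$ the answer is the opposite of the one in the limit. No
tree, with any choice of weights, gains more than order $1/M$. The unrestricted
infimum reproduces the exponent of the true finite-size correction. In the entire
glass phase that correction exceeds $1/M$ by a power of $M$, so that for
infinitely many $M$ every nearly optimal structure is non-hierarchical. At zero
temperature the infimum equals the finite-volume ground state energy, and is
approached by spheres of high dimension.

\medskip
\noindent{\em The model \qquad}
Fix $\beta>0$ and $h\ge0$. For $\sigma\in\{\pm1\}^N$ and independent standard
Gaussian variables $J_{ij}$ let
\begin{equation}
K_N(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j ,\qquad
Q_N=\E\log\sum_\sigma e^{\beta K_N(\sigma)+\beta h\sum_i\sigma_i} .
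\end{equation}
The covariance of $K_N$ is $Nq_{\sigma,\sigma'}^2/2$, where
$q_{\sigma,\sigma'}=\sigma\cdot\sigma'/N$. The terms with $i=j$ do not affect
$Q_N$. The pressure is $P_N=Q_N/N$ and its limit is $P$. By
superadditivity~\cite{GT},
\begin{equation}
D_N:=NP-Q_N\ge0 .
\end{equation}
The letters $c$ and $C$ denote positive constants which depend only on
$(\beta,h)$ and may change from line to line.

Let $x$ be the distribution function of a probability measure $dx$ on $[0,1]$.
With primes on $\Phi$ denoting derivatives in $y$, the Parisi equation and
functional are
\begin{equation}
\partial_s\Phi+\frac{\beta^2}2\big(\Phi''+x(s)\Phi'^2\big)=0,\qquad
\Phi(1,y)=\log2\cosh y,\qquad
\Par(x)=\Phi(0,\beta h)-\frac{\beta^2}2\int_0^1s\,x(s)\,ds .
\end{equation}
Let $dX_s=\beta^2x(s)\Phi'(s,X_s)\,ds+\beta\,dW_s$ with $X_0=\beta h$, and put
\begin{equation}\label{eq:m}
m_s=\Phi'(s,X_s),\qquad \chi_s=\Phi''(s,X_s),\qquad \Gamma_x(s)=\E\,m_s^2 .
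\end{equation}
We use the following known results.

\begin{enumerate}
\item[(A)] The $y$-derivatives of $\Phi$ of every positive order are bounded
uniformly in $x$, and are Lipschitz in $x\in L^1$. One has $|\Phi'|\le1$ and
$0<\Phi''\le1$. Moreover $dm=\beta\chi\,dW$ and
$d\chi=-\beta^2x\chi^2ds+\beta\Phi'''dW$, so that
$\Gamma_x'=\beta^2\E\chi^2$. The derivative of $\Par$ in a direction $v$ is
$\frac{\beta^2}2\int v(s)(\Gamma_x(s)-s)\,ds$~\cite{AC1,AC2,JT1,Chen}.

\item[(B)] $P=\min\Par$~\cite{Tal}, and the minimizer $x_*$ is
unique~\cite{AC2}. The measure $dx_*$ is carried by the points at which
$\Theta(q)=\int_q^1(\Gamma_{x_*}(s)-s)\,ds$ attains its minimum over
$[0,1]$~\cite{Chen,JT2}.

\item[(C)] Call {\em glass phase} the set of $(\beta,h)$ for which $dx_*$ is not
a point mass. This means $\beta>1$ if $h=0$, and the region beyond the de
Almeida--Thouless line if $h>0$~\cite{Ton,L1}. In the glass phase the support of
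$dx_*$ is an interval, in whose interior the measure has a smooth density
(Theorem~1.1 of~\cite{L2} and of~\cite{L3}). Hence there is a compact interval
$I\subset(0,1)$, of length $\ell>0$, on which $x_*$ is smooth and $x_*'\ge c$. By
(B), $\Gamma_{x_*}(s)=s$ on $I$.
\end{enumerate}

We also use the rules of Gaussian differentiation~\cite{TalB}. Let the covariance
of a Gaussian Hamiltonian depend on a parameter $t$, with a variance which is the
same for all configurations. Write $T_{ll'}$ for the $t$-derivative of the
covariance between replicas $l$ and $l'$, and $\nu$ for the disorder-averaged
Gibbs measure. Then, for any function $Y$ of $k$ replicas,
\begin{gather}
\frac d{dt}\E\log Z=\frac{\beta^2}2\,\nu(T_{11}-T_{12}),\label{eq:G1}\\
\frac d{dt}\nu(Y)=\beta^2\,\nu\Big(Y\Big[\sum_{l<l'\le k}T_{ll'}
-k\sum_{l\le k}T_{l,k+1}+\frac{k(k+1)}2T_{k+1,k+2}\Big]\Big).\label{eq:G2}
\end{gather}

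\medskip
\noindent{\em The Variational Principle at Finite Volume \quad}
A ROSt $\Ro$ is a random countable family of positive summable weights
$\xi_\alpha$, together with a positive semidefinite kernel
$\tq_{\alpha,\alpha'}$ with unit diagonal. Given these, let $\eta_{j,\alpha}$ and
$\kappa_\alpha$ be independent centered Gaussian families with covariances
$\delta_{jj'}\tq_{\alpha,\alpha'}$ and $\tq_{\alpha,\alpha'}^2$. The functional
of~\cite{ASS} is
\begin{equation}\label{eq:G}
G_M(\Ro)=\frac1M\,\E\log
\frac{\sum_{\alpha,\sigma}\xi_\alpha\,e^{\beta\sum_{j\le M}(\eta_{j,\alpha}+h)\sigma_j}}
{\sum_\alpha\xi_\alpha\,e^{\beta\sqrt{M/2}\,\kappa_\alpha}} .
\end{equation}

\noindent{\bf Definition (Hierarchical Structures):}
A ROSt is {\em hierarchical} if almost surely, for all
$\alpha,\alpha',\alpha''$,
\[
\tq_{\alpha,\alpha''}\ \ge\ \min(\tq_{\alpha,\alpha'},\tq_{\alpha',\alpha''})\ \ge\ 0 .
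\]
No condition is placed on the weights. We denote by $V_M$ the infimum of $G_M$
over all ROSt's, and by $U_M$ its infimum over the hierarchical ones.
\medskip

The hierarchical class contains Ruelle's cascades and is much larger. When $h=0$
one may also admit the kernels
$\epsilon_\alpha\epsilon_{\alpha'}\tq_{\alpha,\alpha'}$ with signs
$\epsilon_\alpha$, since these do not change $G_M$. By~\cite{ASS} and the Parisi
formula,
\begin{equation}\label{eq:sandwich}
P_M\ \le\ V_M\ \le\ U_M\ \le\ P .
\end{equation}
The first result locates the two middle terms.

\medskip
\noindent{\bf Theorem 1}
{\em
\begin{enumerate}
\item[{\em i.}] For all $\beta$, $h$ and $M$,
\begin{equation}
U_M\ \ge\ P-\frac{3\beta^2}{2M} .
\end{equation}
\item[{\em ii.}] For all $\beta$, $h$ and $0<\gamma<1$, one has
$P-V_M=O(M^{-\gamma})$ if and only if $P-P_M=O(M^{-\gamma})$.
\item[{\em iii.}] Let $(\beta,h)$ be in the glass phase. Then
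$P-P_M\ge cM^{-6/7}$ for all large $M$. Furthermore $V_M<P$ for every $M$, the
inequality $V_M<U_M$ holds on a set of $M$ of upper density one, and
\begin{equation}\label{eq:sep}
V_M\ \le\ U_M-c\,M^{-6/7}\qquad\text{for infinitely many }M .
\end{equation}
\item[{\em iv.}] If $h=0$ and $\beta\le1$, then $V_M=U_M=P$ for every $M$.
\end{enumerate}
}

In zero field, parts {\em iii} and {\em iv} say that Parisi's value is optimal
exactly when $\beta\le1$. This is so for each fixed $M$, including $M=1$. At
$h=0$ the lower bound on $P-P_M$ should not be regarded as new, in view of the
bounds of Aronow and Lopatto~\cite{AL2}. We give a proof which does not rely on
theirs and which covers $h>0$.

The second result concerns the left inequality in (\ref{eq:sandwich}). Give the
reservoir its own inverse temperature $\beta'\ge\beta$ by setting
\begin{equation}\label{eq:Gcold}
G_M^{\beta'}(\Ro)=\frac1M\,\E\log\sum_\sigma\left[
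\frac{\sum_\alpha\xi_\alpha\,e^{\beta'\sum_{j\le M}(\eta_{j,\alpha}+h)\sigma_j}}
{\sum_\alpha\xi_\alpha\,e^{\beta'\sqrt{M/2}\,\kappa_\alpha}}\right]^{\beta/\beta'} .
\end{equation}
For $\beta'=\beta$ this is (\ref{eq:G}).

\medskip
\noindent{\bf Theorem 2}
{\em For every $M$ and $h$,
\begin{equation}\label{eq:T0}
\lim_{\beta\to\infty}\frac{V_M}\beta=
\frac1M\,\E\max_\sigma\Big(K_M(\sigma)+h\sum_j\sigma_j\Big).
\end{equation}
For every $M$, $h$ and $\beta$,
\begin{equation}\label{eq:exact}
P_M=\inf_{\beta'\ge\beta}\ \inf_\Ro\ G_M^{\beta'}(\Ro) .
\end{equation}
}

\noindent{\em Proof of Theorem 1 \quad}
It suffices to prove lower bounds on $G_M$ for structures which are deterministic
and finite. Indeed, one may condition on the structure, and then apply monotone
convergence to the numerator and to the denominator.

\medskip
{\em i. Hierarchical structures.}
We run the martingale (\ref{eq:m}) along every branch of the tree, and split the
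increments of the cavity field into a part parallel to the magnetization and a
part orthogonal to it. The first part reproduces the denominator of
(\ref{eq:G}), and the second supplies the rest of Parisi's value. Trial
martingales of this kind appear in Mourrat's dual form of the Parisi
formula~\cite{Mou} and in the incremental constructions of Subag and
Montanari~\cite{Sub,Mon}.

Take $x=x_*$ and write $\Gamma=\Gamma_{x_*}$. Let $S(m)$ be the entropy of a spin
with mean $m$. Then $\log2\cosh y\ge my+S(m)$, with equality at $m=\tanh y$. By
It\^o's formula,
\[
\E\log2\cosh X_1=\Phi(0,\beta h)+\frac{\beta^2}2\int_0^1x\Gamma\,ds,\qquad
\E\,m_1X_1=\beta hm_0+\beta^2\int_0^1(x\Gamma+\E\chi)\,ds .
\]
We have $m_1=\tanh X_1$, and by (B)
$\int x(\Gamma-s)\,ds=\int\Theta\,dx=\min\Theta$. Subtracting the two identities
therefore gives
\begin{equation}\label{eq:Lambda}
\Lambda:=\beta hm_0+\beta^2\int_0^1\E\chi_s\,ds+\E S(m_1)
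=P-\frac{\beta^2}2\min\Theta .
\end{equation}

Fix a finite hierarchical structure. By ultrametricity there are standard
Brownian motions $b^\alpha$ such that $b^\alpha$ and $b^{\alpha'}$ coincide up to
time $\tq_{\alpha,\alpha'}$ and have independent increments afterwards. Let
$W^\alpha=(W^\alpha_1,\dots,W^\alpha_M)$ consist of $M$ further independent
copies of this family. Drive the process (\ref{eq:m}) by each $W_j^\alpha$. This
gives martingales ${\bf m}^\alpha_s\in[-1,1]^M$ with independent coordinates,
which coincide for $\alpha,\alpha'$ up to time $\tq_{\alpha,\alpha'}$.

Let $e^\alpha_s={\bf m}^\alpha_s/|{\bf m}^\alpha_s|$, taken to be a fixed unit
vector when ${\bf m}^\alpha_s=0$. Let $\Pi^\alpha_s$ be the projection on its
orthogonal complement, and define
\begin{equation}
\eta_\alpha=\int_0^1e^\alpha_s\,db^\alpha_s+\int_0^1\Pi^\alpha_s\,dW^\alpha_s\ \in\R^M .
\end{equation}
As processes in the upper limit, these integrals have the deterministic
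covariation $\min(s,\tq_{\alpha,\alpha'})\,{\rm Id}$. By L\'evy's
characterization they are jointly Gaussian, so they may serve as the fields
$\eta_{j,\alpha}$.

We now average over $W$ at fixed $b$. The martingale property gives
$\E({\bf m}_1\cdot e_s)=\E|{\bf m}_s|=:\rho(s)$. Since $b$ is independent of $W$,
\[
\E\Big({\bf m}_1^\alpha\cdot\int_0^1e^\alpha_s\,db^\alpha_s\ \Big|\ b\Big)
=\int_0^1\rho(s)\,db^\alpha_s .
\]
(The interchange of the expectation with the $db$ integral is immediate for step
integrands, and follows in general by approximation in $L^2$.) By the It\^o
isometry and $\chi\le1$,
\[
\E\Big({\bf m}_1^\alpha\cdot\int_0^1\Pi^\alpha_s\,dW^\alpha_s\Big)
=\beta\int_0^1\E\sum_j\chi_{s,j}(1-e_{s,j}^2)\,ds
\ \ge\ \beta M\int_0^1\E\chi_s\,ds-\beta .
\]
In the numerator of (\ref{eq:G}), sum over $\sigma$ and bound each $\log2\cosh$
from below, using the coordinates of ${\bf m}_1^\alpha$ as trial values. Then
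apply Jensen's inequality to the average over $W$. The result is
\begin{equation}\label{eq:num}
\E\log\sum_\alpha\xi_\alpha\prod_j2\cosh\beta(\eta_{j,\alpha}+h)
\ \ge\ M\Lambda-\beta^2+\E\log\sum_\alpha\xi_\alpha\,e^{\beta\int\rho\,db^\alpha}.
\end{equation}

The field $\int\rho\,db^\alpha$ has covariance $\int_0^{\tq}\rho^2ds$, while
$\sqrt{M/2}\,\kappa_\alpha$ has covariance $\int_0^{\tq}Ms\,ds$. When
$\Gamma(s)>0$,
\[
M\Gamma(s)-\rho(s)^2=\Var|{\bf m}_s|
\le\E\big(|{\bf m}_s|-\sqrt{M\Gamma(s)}\big)^2
\le\frac{\Var|{\bf m}_s|^2}{M\Gamma(s)}\le\frac{\E m_s^4}{\E m_s^2}\le1 ,
\]
and the left side vanishes when $\Gamma(s)=0$. Hence
$\int_q^1(\rho^2-Ms)\,ds\ge M\min\Theta-1$ for every $q$. Interpolate linearly
between the two covariances and use (\ref{eq:G1}). This shows that the last term
of (\ref{eq:num}), minus the mean logarithm of the denominator of (\ref{eq:G}),
is at least $\frac{\beta^2}2(M\min\Theta-1)$. With (\ref{eq:Lambda}) we obtain
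$MG_M\ge MP-\frac32\beta^2$.

\medskip
{\em ii. Unrestricted structures.}
As in~\cite{ASS}, we use a system of $N$ spins as the reservoir. The error
estimate given there is $O(M^2/N)$ for the quantity $MG_M$. We need $N$ of the
order of $M$, where that estimate gives nothing, and so we improve it by a factor
of $M$.

\medskip
\noindent{\bf Lemma 3}
{\em Let $K=\lceil80\beta^2\rceil$. For $N\ge KM$,
\begin{equation}\label{eq:res}
MV_M\ \le\ Q_{N+M}-Q_N+\frac{3\beta^2M}{N+M} .
\end{equation}
}

\noindent{\em Proof.}
Put $n=N+M$. Let $z_i=1/M$ for $i\le M$, and $z_i=-1/N$ for $M<i\le n$. Consider
spins $\tau=(\sigma,\alpha)\in\{\pm1\}^M\times\{\pm1\}^N$ in the field $h$, with
independent Gaussian couplings of variances
\[
v_{ij}=\frac1n\big(1-tM^2z_iz_j\big)\ \ge0,\qquad 0\le t\le1 .
\]
Up to an additive constant, the covariance of the Hamiltonian is
\[
\frac n2\,q_{\tau,\tau'}^2-\frac{tM^2}{2n}\Delta^2,\qquad
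\Delta=\sum_iz_i\tau_i\tau_i'=q_{\sigma,\sigma'}-q_{\alpha,\alpha'} .
\]
(Comparisons between such multi-species models and the SK model are studied
in~\cite{BaSo}.) Let $\phi(t)$ be the mean logarithm of the partition function,
so that $\phi(0)=Q_{N+M}$.

At $t=1$ the covariance equals
$Mq_{\sigma,\sigma'}q_{\alpha,\alpha'}+\frac12(N-M)q_{\alpha,\alpha'}^2$. Thus
$\phi(1)$ is the mean logarithm of the numerator of (\ref{eq:G}) for the ROSt
\[
\tq_{\alpha,\alpha'}=q_{\alpha,\alpha'},\qquad
\xi_\alpha=\exp\beta\Big(\sqrt{1-M/N}\,K_N(\alpha)+h\sum_i\alpha_i\Big).
\]
The denominator for this ROSt has the law of the partition function of $N$ spins.
Hence $MV_M\le\phi(1)-Q_N$. By (\ref{eq:G1}),
$\phi'(t)=\beta^2M^2\nu(\Delta^2)/4n$. It remains to show that
$\nu(\Delta^2)\le12/M$ for each $t$.

Let $Y=\tau_1^1\tau_1^2-\tau_n^1\tau_n^2$, where the superscripts label replicas.
Let $\Delta_-$ be $\Delta$ without the terms $i=1$ and $i=n$. Then $|Y|\le2$,
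$|\Delta_-|\le2$ and $|\Delta-\Delta_-|\le2/M$. By the symmetry within each of
the two blocks,
\begin{equation}\label{eq:sym}
\nu(\Delta^2)=\nu(Y\Delta)\le\nu(Y\Delta_-)+4/M .
\end{equation}
For $1<j<n$ replace $v_{1j}$ by $rv_{1j}+(1-r)v_{nj}$, and call the resulting
average $\nu_r$. Then $\nu_1=\nu$. At $r=0$ the sites $1$ and $n$ are
exchangeable, so $\nu_0(Y\Delta_-)=0$.

The $r$-derivative of the covariance is $-t(M/N)\tau_1\tau_1'\Delta_-$. For $k=2$
the coefficients in (\ref{eq:G2}) have absolute sum $8$. With
$\vartheta=16\beta^2M/N\le1/5$, the Schwarz inequality and $|\Delta_-|\le2$ give
\[
|\partial_r\nu_r(Y\Delta_-)|\le\vartheta\,\nu_r(\Delta_-^2),\qquad
|\partial_r\nu_r(\Delta_-^2)|\le\vartheta\,\nu_r(\Delta_-^2).
\]
Therefore
$\nu(Y\Delta_-)\le\vartheta e^\vartheta\nu(\Delta_-^2)
\le\frac14\big(2\nu(\Delta^2)+8/M^2\big)$.
Inserting this in (\ref{eq:sym}) yields $\nu(\Delta^2)\le12/M$. \qed
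\medskip

Suppose that $D_N/N^p$ is unbounded for some $p>0$. Then there are infinitely
many {\em record} values $N$, at which this ratio is at least as large as at all
smaller integers. For such an $N$ take any $M\le N/4K$. Descend from $N$ in steps
of $M$ to the first value $N'\le N/2$. There are at most $N/M$ steps, and
$N'\ge N/4\ge KM$. Summing (\ref{eq:res}) over the steps gives
\[
(1-2^{-p})D_N\ \le\ D_N-D_{N'}\ \le\ N(P-V_M)+12\beta^2 .
\]
Since $D_N\to\infty$ along the records, for all large records
\begin{equation}\label{eq:record}
P-V_M\ \ge\ \tfrac12(1-2^{-p})\,(P-P_N)\qquad\text{for every }M\le N/4K .
\end{equation}
Take $p=1-\gamma$ and $M=\lfloor N/4K\rfloor$. We see that if $P-P_N$ is not
$O(N^{-\gamma})$, then $P-V_M$ is not $O(M^{-\gamma})$. The other implication
follows from (\ref{eq:sandwich}).

\medskip
{\em iii. The glass phase.}
We shall prove that
\begin{equation}\label{eq:D}
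D_N\ \ge\ c\,N^{1/7}\qquad\text{for all large }N .
\end{equation}
The other claims follow from this. By (\ref{eq:record}) with $p=1/8$, there are
infinitely many $N$ such that $P-V_M\ge cN^{-6/7}$ for all $M\le N/4K$. In
particular $V_M<P$ for every $M$. By part {\em i}, for these $N$ and $M$,
\[
U_M-V_M\ge cN^{-6/7}-3\beta^2/2M .
\]
At $M=\lfloor N/4K\rfloor$ this gives (\ref{eq:sep}). For large $N$ the right
side is positive on the whole range $N^{13/14}\le M\le N/4K$, and the union of
these ranges has upper density one.

To prove (\ref{eq:D}) we add $n$ small ripples to $x_*$ and follow their effect
along Guerra's interpolation. A cavity argument shows that the interpolating free
energy responds to the ripples even when the cascade is weakly coupled. Such a
response requires fluctuations of the overlap, and Guerra's sum rule converts
these into a lower bound on $D_N$. We begin with a single spin. Below,
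$\|\cdot\|$ is the supremum norm.

\medskip
\noindent{\bf Lemma 4}
{\em Let $u$ be smooth with compact support in $(0,1)$, and let $x+zu''$ be a
distribution function for $z$ near $0$. Denote by a dot the derivative in $z$ at
$0$. Then, uniformly in $s$, $x$ and $u$,
\begin{equation}
\dot\Gamma_x(s)=O(\|u\|),\qquad
\dot\Gamma_x'(s)=-2\beta^4u'(s)\,\E\chi_s^3+O(\|u\|),\qquad \E\chi_s^3\ge c .
\end{equation}
}

\noindent{\em Proof.}
Let $\mathcal T_{s,r}\varphi(y)=\E(\varphi(X_r)\,|\,X_s=y)$. By (A), the drift of
$X$ has bounded $y$-derivatives of all orders. Hence $\mathcal T_{s,r}$ preserves
the class of bounded functions with bounded derivatives, with uniform bounds.
Differentiating the Parisi equation gives
\[
\dot\Phi(s,\cdot)=\frac{\beta^2}2\int_s^1u''(r)\,w(r)\,dr,\qquad
w(r)=\mathcal T_{s,r}\big[\Phi'(r,\cdot)^2\big].
\]
By (A), $\partial_rw=\beta^2\mathcal T_{s,r}[\Phi''^2]$ and
$\partial_r^2w=\beta^4\mathcal T_{s,r}[\Phi'''^2-2x\Phi''^3]$. Two integrations
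by parts yield
\begin{equation}\label{eq:dotPhi}
\dot\Phi=-\tfrac12\beta^2u'(s)\,\Phi'^2+O(\|u\|),
\end{equation}
and the same bound holds for each $y$-derivative of the error. The derivative of
the drift of $X$ is therefore
$\beta^2u''\Phi'-\beta^4xu'\Phi'\Phi''+O(\|u\|)$. For a fixed $\varphi$ in the
above class, Duhamel's formula gives
\[
\partial_z\E\varphi(X_s)=\beta^2\int_0^su''k_1\,dr-\beta^4\int_0^su'x\,k_2\,dr+O(\|u\|).
\]
Here $k_1(r)$ and $k_2(r)$ are the expectations of
$\Phi'\,(\mathcal T_{r,s}\varphi)'$ and
$\Phi'\Phi''(\mathcal T_{r,s}\varphi)'$, evaluated at $(r,X_r)$.

Consider the expectation of any polynomial in the $y$-derivatives of $\Phi$ and
of $\mathcal T_{r,s}\varphi$. By It\^o's formula it is Lipschitz in $r$, with
derivative $e_0+xe_1$, where $e_0$ and $e_1$ are expectations of the same kind.
Since $x$ is monotone, $k_1'$ and $xk_2$ are bounded and have uniformly bounded
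variation. Integrating by parts, we find
\begin{equation}\label{eq:dotX}
\partial_z\E\varphi(X_s)=\beta^2u'(s)\,\E\big(m_s\,\varphi'(X_s)\big)+O(\|u\|).
\end{equation}
Now apply (\ref{eq:dotPhi}) and (\ref{eq:dotX}) to $\Gamma_x=\E\Phi'^2$ and to
$\Gamma_x'=\beta^2\E\Phi''^2$. Up to $O(\|u\|)$,
\begin{align*}
\dot\Gamma_x&=-2\beta^2u'\,\E(m^2\chi)+2\beta^2u'\,\E(m^2\chi),\\
\dot\Gamma_x'&=-2\beta^4u'\,\E(\chi^3+m\chi\Phi''')+2\beta^4u'\,\E(m\chi\Phi''').
\end{align*}
These are the first two claims. Finally $\chi$ is a supermartingale and $X$ has
bounded drift, so $\E\chi_s\ge\E\cosh^{-2}X_1\ge c$. \qed
\medskip

Let $n=\lfloor N^{1/7}\rfloor$. Divide the interval $I$ of (C) into $n$ blocks
$I_k=[s_k,s_k+\lambda]$, with $\lambda=\ell/n$. Define an amplitude $a$ by
\begin{equation}\label{eq:A}
A:=N\lambda^2a^2=\epsilon_0\,n ,
\end{equation}
where $0<\epsilon_0\le\ell^6$ will be chosen at the end. Then $a\le\lambda^2$ and
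$Na^2\to\infty$. In what follows $N$ is large, and $c$ and $C$ do not depend on
$\epsilon_0$. Fix a smooth $\psi\ne0$ with compact support in $(0,1)$, and for
$\theta\in[-a,a]^n$ set
\[
u(s)=\lambda^2\sum_{k=1}^n\theta_k\,\psi\Big(\frac{s-s_k}\lambda\Big),\qquad
v=u'',\qquad x_\theta=x_*+v .
\]
We have $\|u\|\le Ca\lambda^2$, $\|u'\|\le Ca\lambda$, $\|v\|\le Ca$ and
$\|v'\|\le C\lambda$. Thus $x_\theta$ is a distribution function, and
$x_\theta'\ge c$ on $I$.

Integrate Lemma~4 along the segment from $x_*$ to $x_\theta$. With (A) and (C)
this gives
\begin{equation}\label{eq:upper}
|\Gamma_{x_\theta}(s)-s|\le Ca\lambda^2\ \text{ and }\
|\Gamma_{x_\theta}'(s)-1|\le Ca\lambda\quad\text{on }I,\qquad
N\Par(x_\theta)\le NP+CA .
\end{equation}
Along the same segment
$\int v\dot\Gamma=-\int u'\dot\Gamma'\ge c\lambda^3|\theta|^2-Ca^2\lambda^3$.
Hence
\begin{equation}\label{eq:signal}
\int v(s)\big(\Gamma_{x_\theta}(s)-s\big)\,ds\ \ge\ c\,a^2\lambda^2
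\qquad\text{if }|\theta|^2\ge na^2/4 .
\end{equation}

Next we recall Guerra's interpolation. Couple $N$ spins, in the field $h$, to the
Ruelle cascade with parameter $x$, through a Gaussian Hamiltonian of covariance
\[
N\big[\tfrac12(1-t)R_{12}^2+tR_{12}s_{12}\big].
\]
Here $R_{12}$ is the overlap of the spins and $s_{12}$ that of the cascade. Let
$\nu$ be the averaged Gibbs measure, and put
$\varrho(t,x)=\nu\big((R_{12}-s_{12})^2\big)$. Let $\Psi$ solve, on
$[0,1]\times\R^N$,
\begin{equation}\label{eq:Psi}
\partial_s\Psi+\frac{t\beta^2}2\big(\nabla^2\Psi+x|\nabla\Psi|^2\big)=0,\qquad
\Psi(1,y)=\log\sum_\sigma e^{\beta\sqrt{1-t}\,K_N(\sigma)+y\cdot\sigma},
\end{equation}
where $\nabla^2$ is the Laplacian. Let
$dY_s=t\beta^2x\nabla\Psi\,ds+\sqrt t\,\beta\,dB_s$ with
$Y_0=(\beta h,\dots,\beta h)$. From now on ${\bf m}_s=\nabla\Psi(s,Y_s)$. The
following properties are standard~\cite{Gue,BoSz,PanB,TalB}.

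\begin{enumerate}
\item[(D)] (Sum rule.) The function
$F(t,x)=\E\Psi(0,Y_0)-\frac12t\beta^2N\int sx(s)\,ds$ satisfies
\begin{equation}\label{eq:sumrule}
F(t,x)=Q_N+\frac{\beta^2N}4\int_0^t\varrho(t',x)\,dt',\qquad F(1,x)=N\Par(x).
\end{equation}
\item[(E)] Under $\nu$ the overlap $s_{12}$ has the law $dx$. Given $s_{12}=s$
and the couplings, the fields acting on the two replicas are the endpoints of two
copies of $Y$, which agree up to time $s$ and evolve independently afterwards.
The corresponding statement holds for any interaction among the spins, and when
the cascade field at each site has its own nondecreasing covariance profile. In
particular, groups of spins which do not interact are independent given
$s_{12}$.
\end{enumerate}
These facts are usually stated for $x$ with finitely many steps. They extend to
all $x$ by continuity, as does the integrated form of (\ref{eq:G2}).

\medskip
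\noindent{\bf Lemma 5}
{\em If $0<t\le2\lambda^2$ and $|\theta|^2\ge na^2/4$, then
$\varrho(t,x_\theta)\ge ca^2$.}
\medskip

\noindent{\em Proof.}
Write $x=x_\theta$, and let $g=v/x'$ on $I$ and $g=0$ elsewhere. Then $g$ is
smooth, $\|g\|\le Ca$, and $g\,dx=v\,ds$. Let $\tau=\sigma_N$ and
\[
\delta_{12}=R_{12}-s_{12}-\tau^1\tau^2/N .
\]
The field acting on $\tau$ has covariance $s_{12}+(1-t)\delta_{12}$. Replace this
by
\[
s_{12}+r\delta_{12}+\epsilon g(s_{12}),\qquad 0\le r\le1-t,
\]
which is again a covariance for small $|\epsilon|$. Call the resulting average
$\nu_{r,\epsilon}$, so that $\nu=\nu_{1-t,0}$.

Put $\varrho_1=\varrho(t,x)+1/N$. By (\ref{eq:G2}), $|\delta|\le2$ and Gronwall's
inequality, $\nu_{r,0}(\delta_{12}^2)\le C\varrho_1$ for all $r$. Each derivative
in $r$ produces one factor $\delta_{ll'}$. Abbreviating $g(s_{12})$ to $g$, we
thus have
\[
|\partial_r^2\nu_{r,0}(g\tau^1\tau^2)|+|\partial_r\nu_{r,0}(g\delta_{12})|
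\le Ca\varrho_1 .
\]
The symmetry among the sites gives $\nu(g\tau^1\tau^2)=\nu(gR_{12})$. Expand both
sides about $r=0$, using that $s_{12}$ has the law $dx$:
\begin{equation}\label{eq:cav}
\nu_{0,0}(g\tau^1\tau^2)-\int s\,g\,dx
=\nu_{0,0}(g\delta_{12})-(1-t)\,\partial_r\nu_{r,0}(g\tau^1\tau^2)\big|_{r=0}
+O(a\varrho_1).
\end{equation}

At $r=0$ the spin $\tau$ does not interact with the others. Its Parisi equation
is the one-spin equation in the time variable $s+\epsilon g(s)$. Define
$x^\epsilon$ by $x^\epsilon(s+\epsilon g(s))=x(s)$, and let $\bar\delta(s)$ be
the mean of $\delta_{12}$ given $s_{12}=s$ at $r=0$. By (E), $\bar\delta$ does
not depend on $\epsilon$, and
\[
\nu_{0,0}(g\tau^1\tau^2)=\int g\,\Gamma_x\,dx,\qquad
\nu_{0,\epsilon}(\delta_{12}\tau^1\tau^2)
=\int\Gamma_{x^\epsilon}\big(s+\epsilon g(s)\big)\,\bar\delta(s)\,dx(s).
\]
Formula (\ref{eq:G2}) and the exchangeability of replicas show that
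$\partial_r\nu_{r,\epsilon}(g\tau^1\tau^2)
=\partial_\epsilon\nu_{r,\epsilon}(\delta_{12}\tau^1\tau^2)$.
Since $x^\epsilon=x-\epsilon v+O(\epsilon^2)$, the common value at
$r=\epsilon=0$ is $\int(g\Gamma_x'-\dot\Gamma_x)\bar\delta\,dx$. Therefore
(\ref{eq:cav}) reads
\[
\int v\,(\Gamma_x-s)\,ds
=\int\big[g-(1-t)(g\Gamma_x'-\dot\Gamma_x)\big]\,\bar\delta\,dx+O(a\varrho_1).
\]
By Lemma~4 and (\ref{eq:upper}), the bracket is bounded by
$Ca(t+a\lambda+\lambda^2)\le Ca\lambda^2$. Also
$\int|\bar\delta|\,dx\le C\sqrt{\varrho_1}$. With (\ref{eq:signal}),
\[
c\,a\lambda^2\ \le\ \lambda^2\sqrt{\varrho_1}+\varrho_1 .
\]
Since $a\le\lambda^2$, this forces $\varrho_1\ge ca^2$. The lemma follows because
$Na^2\to\infty$. \qed

\medskip
\noindent{\bf Lemma 6}
{\em For $0<t\le2\lambda^2$ and all $\theta\in[-a,a]^n$, with
$L=N\lambda^2$ and $\varrho=\varrho(t,x_\theta)$,
\begin{equation}
\sum_{k=1}^n\Big|\frac{\partial^2F(t,x_\theta)}{\partial\theta_k^2}\Big|
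\ \le\ CL\lambda\,\big(L\varrho+\sqrt{nL\varrho}\,\big).
\end{equation}
}

\noindent{\em Proof.}
Let dots denote derivatives in $\theta_k$, and let $v_k=\dot x_\theta$. This
function is supported in $I_k$, and $\int v_k^2\le C\lambda$. If $\mathcal L$ is
the space-time generator of $Y$, differentiation of (\ref{eq:Psi}) gives
\[
\mathcal L\dot\Psi=-\tfrac12t\beta^2v_k|\nabla\Psi|^2,\qquad
\mathcal L\ddot\Psi=-t\beta^2\big(x_\theta|\nabla\dot\Psi|^2
+2v_k\nabla\Psi\cdot\nabla\dot\Psi\big),
\]
with zero terminal values. Put
$\mathcal V_k=t\beta^2\,\E\int_0^1|\nabla\dot\Psi(s,Y_s)|^2ds$. The second
equation, the Schwarz inequality and $|\nabla\Psi|^2\le N$ give
\[
|\ddot F|\le\mathcal V_k+C\sqrt{L\lambda\,\mathcal V_k}\, .
\]
By the first equation and It\^o's formula, $\mathcal V_k$ is the mean conditional
variance, given the couplings, of $\frac12t\beta^2\int v_k|{\bf m}_s|^2ds$. This
is at most the mean square deviation from any constant. Hence
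\[
\mathcal V_k\le CL^2\lambda\,\varrho_{(k)},\qquad
\varrho_{(k)}=\int_{I_k}\E\big(|{\bf m}_s|^2/N-s\big)^2ds .
\]
By (E), the conditional mean of $R_{12}$, given $s_{12}=s$, the couplings and the
common part of the path, is $|{\bf m}_s|^2/N$. Jensen's inequality and
$x_\theta'\ge c$ on $I$ therefore give $\sum_k\varrho_{(k)}\le C\varrho$. Now sum
over $k$, using $\sum_k\sqrt{\varrho_{(k)}}\le C\sqrt{n\varrho}$. \qed
\medskip

We can now prove (\ref{eq:D}). Let $\bar F(\theta)$ be the average of
$F(t,x_\theta)$ over $t\in[\lambda^2,2\lambda^2]$, and let $\zeta$ be uniform on
$[-1,1]^n$. Since $\E|\zeta|^2=n/3$ and $|\zeta|^2\le n$, the event
$|\zeta|^2\ge n/4$ has probability at least $1/9$. On this event
$\bar F(a\zeta)\ge Q_N+cA$, by Lemma~5 and (\ref{eq:sumrule}). The sum rule also
gives $\bar F\ge Q_N$ everywhere, and $\bar F(0)\le NP$. Thus, for some
$c_0\in(0,1)$,
\begin{equation}\label{eq:low}
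\E\bar F(a\zeta)-\bar F(0)\ \ge\ c_0A-D_N .
\end{equation}

On the other hand, (\ref{eq:sumrule}) and (\ref{eq:upper}) give
$N\int_0^1\varrho(t,x_\theta)\,dt\le C(D_N+A)$ for every $\theta$. The average of
$L\varrho$ over $t\in[\lambda^2,2\lambda^2]$ obeys the same bound. Integration by
parts in each $\zeta_k$ shows that
\[
\frac d{dr}\E\bar F(r\zeta)
=\frac r2\sum_k\E\big[(1-\zeta_k^2)\,(\partial_k^2\bar F)(r\zeta)\big].
\]
Integrate this over $0\le r\le a$. Apply Lemma~6, the concavity of the square
root, and $a^2L\lambda=A\ell/n$. We obtain
\begin{equation}\label{eq:up}
\E\bar F(a\zeta)-\bar F(0)\ \le\ C_0A\left[\frac{D_N+A}n+\sqrt{\frac{D_N+A}n}\,\right].
\end{equation}
If $D_N\le c_0A/2$, then (\ref{eq:A}), (\ref{eq:low}) and (\ref{eq:up}) imply
$c_0/2\le C_0(2\epsilon_0+\sqrt{2\epsilon_0})$. Choose $\epsilon_0$ so small that
this is false. Then $D_N>c_0\epsilon_0n/2$ for all large $N$, which is
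(\ref{eq:D}).

\medskip
{\em iv. High temperature.}
Represent the points $\alpha$ of a finite structure by unit vectors, with
$\tq_{\alpha,\alpha'}=\alpha\cdot\alpha'$. Then $\eta_{j,\alpha}=g_j\cdot\alpha$
for independent standard Gaussian vectors $g_j$. Let
\[
\phi(t)=\frac1M\,\E\log\sum_{\alpha,\sigma}\xi_\alpha
\exp\beta\Big(\sqrt t\sum_j\eta_{j,\alpha}\sigma_j+\sqrt{M(1-t^2)/2}\;\kappa_\alpha\Big),
\]
so that $G_M=\log2+\phi(1)-\phi(0)$. With $\langle\cdot\rangle$ the Gibbs
average, put $w_j=\langle\sigma_j\alpha\rangle$ and
$\Sigma=\langle\alpha\otimes\alpha\rangle$. By (\ref{eq:G1}),
\[
\phi'(t)=\frac{\beta^2}2\Big(1-t-\frac1M\sum_j\E|w_j|^2+t\,\E\Tr\Sigma^2\Big).
\]
Since $h=0$, the vector $w_j$ is an odd function of $g_j$. Its Jacobian is
$\beta\sqrt t\,(\Sigma-w_j\otimes w_j)$, and
$0\le\Sigma-w_j\otimes w_j\le\Sigma$. The Gaussian Poincar\'e inequality in $g_j$
gives $\E|w_j|^2\le\beta^2t\,\E\Tr\Sigma^2$. For $\beta\le1$ we conclude that
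$\phi'(t)\ge\beta^2(1-t)/2$. Hence $G_M\ge\log2+\beta^2/4$, which is the annealed
upper bound on $P$. In view of (\ref{eq:sandwich}), this completes the proof of
Theorem~1. \qed

\medskip
\noindent{\em Proof of Theorem 2 \quad}
We first show that $P_M\le G_M^{\beta'}$. As before, the structure may be taken
finite. Consider the function
\[
f(X)=\log\sum_\sigma e^{\beta h\sum_j\sigma_j}
\Big(\sum_\alpha\xi_\alpha e^{\beta'X_{\sigma\alpha}}\Big)^{\beta/\beta'} .
\]
Let $p_\sigma$ and $p_{\alpha|\sigma}$ be the normalized terms of the outer and
inner sums. For $(\sigma,\alpha)\ne(\sigma',\alpha')$,
\[
\frac{\partial^2f}{\partial X_{\sigma\alpha}\partial X_{\sigma'\alpha'}}
=-\beta\,p_\sigma\,p_{\alpha|\sigma}\,p_{\alpha'|\sigma'}
\big[\beta p_{\sigma'}+(\beta'-\beta)\delta_{\sigma\sigma'}\big]\ \le\ 0 .
\]
Compare the Gaussian families $X^0=K_M(\sigma)+\sqrt{M/2}\,\kappa_\alpha$ and
$X^1=\sum_j\eta_{j,\alpha}\sigma_j$. They have equal variances, and the
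covariance of the first exceeds that of the second by
$M(q_{\sigma,\sigma'}-\tq_{\alpha,\alpha'})^2/2$. The Slepian--Kahane
comparison~\cite{Kah} gives $\E f(X^0)\le\E f(X^1)$, which is the claimed
inequality.

For the reverse bound, take for the $\alpha$'s a finite subset of the unit sphere
of $\R^n$, with equal weights and $\tq_{\alpha,\alpha'}=\alpha\cdot\alpha'$. Then
$\sum_j\eta_{j,\alpha}\sigma_j=\alpha\cdot\mathsf G\sigma$ and
$\kappa_\alpha=\alpha\cdot\mathsf J\alpha$. Here $\mathsf G$ and $\mathsf J$ are
$n\times M$ and $n\times n$ matrices of independent standard Gaussian variables.
Let $\beta'\to\infty$, and then let the subset increase to a dense one. The
quantity $MG_M^{\beta'}$ tends to
\begin{equation}\label{eq:sphere}
\E\log\sum_\sigma e^{\beta|\mathsf G\sigma|+\beta h\sum_j\sigma_j}
-\beta\sqrt{M/2}\ \E\lambda_n ,
\end{equation}
where $\lambda_n$ is the largest eigenvalue of $(\mathsf J+\mathsf J^T)/2$.

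By the theorem of Tracy and Widom~\cite{TW}, $n^{1/6}(\lambda_n-\sqrt{2n})$
converges in law. By the Poincar\'e inequality $\Var\lambda_n\le1$. Thus
$\lambda_n-\sqrt{2n}$ tends to zero in probability and is bounded in $L^2$, so
its mean tends to zero. The subtracted term in (\ref{eq:sphere}) is therefore
$\beta\sqrt{nM}+o(1)$.

The first term is handled as in the familiar passage from the Hopfield model with
many patterns to the SK model. By the concavity of the square root,
\[
|\mathsf G\sigma|\ \le\ \sqrt{nM}
+\frac1{2\sqrt M}\ \sigma\cdot\frac{\mathsf G^T\mathsf G-n\,{\rm Id}}{\sqrt n}\,\sigma .
\]
As $n\to\infty$ at fixed $M$, the last term converges in law to $K_M(\sigma)$,
jointly in $\sigma$, by the central limit theorem. Its second moments stay
bounded. The terms $\beta\sqrt{nM}$ cancel, and the upper limit of
(\ref{eq:sphere}) is at most $Q_M$. This proves (\ref{eq:exact}).

For (\ref{eq:T0}), use the same finite subsets with $\beta'=\beta$. Divide by
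$\beta$ and let $\beta\to\infty$ first. The calculation is unchanged, except that
the sum over $\sigma$ becomes a maximum. It bounds $\limsup V_M/\beta$ by the
right side of (\ref{eq:T0}). The opposite bound follows from $V_M\ge P_M$. \qed

\medskip
\noindent{\em Discussion \/}
There is no conflict between these results and the ultrametricity of the limiting
Gibbs state. The hierarchical ansatz gives the extensive term of the free energy.
By Theorem~1, changing the shape of the tree or its weights can lower the total
$MG_M$ by no more than a constant, while in the glass phase the true correction
grows as a power of $M$. Within the variational principle, that correction can be
reached only by leaving the hierarchical class. The structures which do better
here are SK systems whose size is comparable to $M$ and, at zero temperature,
spheres.

Several questions remain. We have proved (\ref{eq:sep}) for infinitely many $M$,
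and not for all large $M$. Lemma~3 would give the latter if $D_N$ were known to
be comparable to a power of $N$. We do not claim that the exponent $6/7$ is
sharp. It comes from the condition $a\le\lambda^2$, which is needed to control
the second-order cavity error in Lemma~5. By part {\em ii} of Theorem~1, finding
the true exponent is equivalent to finding the exponent of the gain in the
variational problem. Finally, we have not decided whether $V_M=P$ in the replica
symmetric phase with $h>0$, and we have treated only two-spin interactions.

\end{document}
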